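# Limits of Learner–Jammer Scheduling in Secure Over-the-Air Federated Learning: Tight Error Scaling for Planar Networks with Linear Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air federated learning (OTA-FL) can be protected by scheduling the devices near a potential eavesdropper as jammers. We determine, up to constant factors, how small this can make the aggregation error. We consider $N$ evenly spread devices in a square, power-law path loss with exponent $\alpha$, a linear receiver, and no secret shared randomness. Mean squared error security (MSE-security) is required per entry and per round against $M\le N$ co-located antennas placed anywhere in a compact subset $\mathcal A$ of the square. The optimal error over all entrywise encoders is given by a truncated Riesz capacity of $\mathcal A$ times an explicit factor. For $M=o(N)$, it vanishes if and only if $\mathcal A$ has zero $\alpha$-capacity. Nearest-device jamming attains the optimum when $\mathcal A$ is a point. When $\mathcal A$ contains a square, however, no fixed schedule has error below order $N^{-2/3}$, for any $\alpha$. In that case, for $\alpha>2$, we find the optimal orders for fixed and for publicly randomized schedules. Both have constant error once $M$ reaches order $N^{2/\alpha}$, whereas superposing noise on the gradients withstands every $M=o(N)$.**

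***Index Terms*—Federated learning (FL), MSE-security, cooperative jamming, scaling laws, Riesz capacity.**

## I. Introduction

In OTA-FL, devices transmit their gradients simultaneously, and the base station (BS) reads their average from the superposed signal. An eavesdropper receives a superposition of the same transmissions. Artificial noise can conceal it, but the noise also reaches the BS.

Yan *et al.* [1] addressed this conflict by dividing the devices into learners and Gaussian jammers. They bounded the training loss through a per-round error term $\Lambda$ and minimized that term under differential privacy (DP) and MSE-security constraints. They argued that placing dedicated jammers near potential eavesdroppers is more effective than adding noise to the gradients. Their design uses the known channel of a single-antenna eavesdropper. Channel uncertainty is left for future work, and no lower bound is given.

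MSE-security was introduced in [2], where the receiver decodes and removes the jamming signal. The schemes of [3]–[5] use correlated noise that is suppressed at the BS, which requires secret coordination among the devices. Independent noise superposed on each gradient was used for DP in [6]. For digital messages, jamming against eavesdroppers of unknown location was studied through throughput scaling in [7] and through power and placement optimization in [8]. The cancellation of friendly jamming by several antennas was demonstrated in [9].

The closest mathematical work concerns Riesz polarization [10], [11], which asks how to place equal sources so that their weakest potential on a set is largest. It does not account for the leakage from nearby learners, the gradients lost to jamming, or the cancellation of jammers. We are not aware of earlier matching bounds for the aggregation error of secure OTA-FL in a spatial network.

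### A. Contributions

All results concern the model of Section II and are tight up to constant factors.

- ***Optimal error with a linear receiver.*** We determine the optimum for every compact location set, every $\alpha>0$ and every $M\le N$. The lower bound allows nonlinear, biased and privately randomized encoders. At a known location, the nearest-jammer principle of [1] is order-optimal.
- ***Optimal fixed schedules.*** For $M=1$, $\alpha>2$ and every compact location set, the optimal error reduces to a disc-covering problem. On a regular set of dimension $\beta>0$, fixed schedules are order-optimal exactly when $\alpha+\beta\le4$. For a two-dimensional set, their error exponent peaks at $2/3$ when $\alpha=4$ and then decreases.
- ***The cost of separate roles.*** For $\alpha>2$ and a location set containing a square, we solve the scheduling problem for every $M\le N$. Random roles are order-optimal against one antenna. Against $N^{2/\alpha}$ antennas, every public schedule has constant error, although the optimal error tends to zero polynomially.

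## II. System Model and Preliminaries

### A. Network and threat model

*1) Devices and BS:* Let $N$ be a perfect square, and divide $Q=[0,1]^2$ into $N$ equal square cells. Each cell contains one device, at an arbitrary position $p_n$. We consider one gradient entry $g_n\in[-1,1]$ per device and write $\bar g=\frac1N\sum_n g_n$. Device $n$ sends $x_n$, with $\mathbb E[x_n^2\mid g_n]\le P$. The BS receives $y$ and estimates $\bar g$ by scaling:

$$y=\sum_n h_nx_n+r_B,\qquad \hat g=\lambda y,\qquad \lambda>0. \tag{1}$$

Here $r_B\sim\mathcal N(0,\sigma_B^2)$ with $\sigma_B>0$, and $1/K\le h_n\le K$. This describes a BS at a comparable distance from all devices.

*2) Threat model:* The eavesdropper has $M\le N$ antennas at a position $u$ in a nonempty compact set $\mathcal A\subseteq Q$. Put

$$\delta_M=\sqrt{M/N},\qquad k_\delta(x)=\max\{|x|,\delta\}^{-\alpha}.$$

She receives

$$z=\sum_n k_{\delta_1}(p_n-u)^{1/2}\,\xi_nx_n+r_E\in\mathbb R^M,\qquad r_E\sim\mathcal N(0,\sigma_E^2I). \tag{2}$$

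Thus the path gain saturates at the device spacing $\delta_1$. She knows all channels. The network knows $\mathcal A$, but neither $u$ nor the fading vectors $\xi_n$.

**Assumption 1.** *The $\xi_n$ are i.i.d., $\Sigma=\mathbb E[\xi_n\xi_n^{\mathsf T}]$ is finite with $\Sigma\succeq I$, and $\Pr[|\langle\xi_n,c\rangle|\le t\sqrt{c^{\mathsf T}\Sigma c}\,]\le Kt$ for all $c\ne0$ and $t>0$.*

Independent Gaussian or Rayleigh entries of unit variance satisfy this with an absolute $K$. So does $M=1$, $\xi_n=1$. With $\mathcal A$ a point, that case gives known positive gains, as in [1].

*3) Aggregation schemes:* Write $X_n=\lambda h_nx_n$ and $v_0=\lambda^2\sigma_B^2$. The error of a scheme is $\sup_{g\in[-1,1]^N}\mathbb E(\hat g-\bar g)^2$. We compare three classes.

- In a *general scheme*, $X_n$ is any function of $g_n$ and of private randomness that is independent across devices.
- A *fixed schedule* has
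$$X_n=a_ng_n+\sqrt{v_n}\,\zeta_n,\qquad \zeta_n\ \text{i.i.d. }\mathcal N(0,1), \tag{3}$$
with $a_nv_n=0$. Devices with $a_n\neq0$ are learners, and devices with $v_n>0$ are jammers. Biased weights and power control are allowed.
- A *random schedule* draws a fixed schedule publicly, independently of the gradients and the fading.

Any scheme of the form (3) has error

$$\Big(\sum_n|a_n-1/N|\Big)^2+\sum_nv_n+v_0. \tag{4}$$

### B. MSE-security and Riesz capacity

**Definition 1.** *A realized channel is $\gamma$-MSE-secure [2] if every estimator of $\bar g$ from $z$ has MSE at least $\gamma$, under every law of $g$ for which $\bar g$ is uniform on $[-1,1]$. A scheme is secure if, for each $u\in\mathcal A$, this holds with probability at least $1-\eta$ over the fading. A random schedule is secure if every schedule it can draw is secure.*

We fix $\gamma\in(0,1/3)$ and $\eta\in(0,1)$. We impose this definition directly, because the closed-form security coefficient in [1, Lemma 2] does not contain the learners' gains to the eavesdropper.

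Let $\mathcal E_{\rm opt}$, $\mathcal E_{\rm fix}$ and $\mathcal E_{\rm rnd}$ be the infimal errors of secure schemes in the three classes. Each is at most $1$, since all devices can stay silent.

**Definition 2.** *For $\delta\ge0$, $\operatorname{Cap}_\delta(\mathcal A)$ is the supremum of $\nu(\mathcal A)$ over measures $\nu$ on $\mathcal A$ with $\int k_\delta(x-u)\,d\nu(u)\le1$ for all $x\in\mathbb R^2$.*

The case $\delta=0$ is the Riesz $\alpha$-capacity [12]. For $0<\delta\le1$, we also define

$$S(\delta)=\begin{cases}1,&\alpha<4,\\ 1+\ln(1/\delta),&\alpha=4,\\ \delta^{2-\alpha/2},&\alpha>4,\end{cases}\qquad\text{so that}\quad S(\delta)\ge\max\{1,\delta^{2-\alpha/2}\}. \tag{5}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha,\gamma,\eta,K,P,\sigma_B,\sigma_E$. Throughout, $N$ exceeds such a constant.

## III. Theoretical Analysis

### A. Security analysis

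Multiplying $z$ by $\Sigma^{-1/2}$ loses no information and does not increase the receiver noise. We may therefore take $\Sigma=I$, with noise covariance at most $\sigma_E^2I$. For a unit vector $c$, the statistic $\lambda\langle c,z\rangle$ equals $\sum_nb_nX_n$ plus noise of variance $\lesssim v_0$, where

$$b_n=w_n\langle\xi_n,c\rangle,\qquad w_n=w_n(u)=k_{\delta_1}(p_n-u)^{1/2}/h_n .$$

By counting cells, the $i$-th nearest device to $u$ satisfies $\max\{|p_n-u|,\delta_1\}\asymp\sqrt{i/N}$, and hence $w_n\asymp(N/i)^{\alpha/4}$. Call it *near* if $i\le M/2$ and *far* otherwise. Summing over ranks gives

$$\frac1N\sum_{n\ \rm far}w_n\asymp S(\delta_M),\qquad \frac1N\sum_nw_n\asymp S(\delta_1),\qquad w_n^2\lesssim k_{\delta_M}(p_n-u)\ \text{ for far } n. \tag{6}$$

For $\alpha>2$ and $\ell>0$, it also gives

$$\sum_{n:\ \max\{|p_n-u|,\delta_1\}\ge\ell}w_n^2\lesssim N\ell^{2-\alpha}. \tag{7}$$

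The first lemma gives a necessary condition for security.

**Lemma 1.** *Let a secure general scheme satisfy, for all $n$ and all $s\in[-1,1]$,*

$$\big|\mathbb E[X_n\mid g_n=s]-\mathbb E[X_n\mid g_n=0]-a_ns\big|\le e_n,\qquad \operatorname{Var}(X_n\mid g_n=s)\le v_n .$$

*Put $v_n'=v_n+e_n\sum_je_j$. For every $u\in\mathcal A$ and every set $\mathcal Z$ of at most $M/2$ devices,*

$$\Big(\sum_{n\notin\mathcal Z}|a_n|w_n\Big)^2\lesssim\sum_{n\notin\mathcal Z}v_n'w_n^2+v_0. \tag{8}$$

*The same bound holds for $Ma_i^2w_i^2$ whenever $i\notin\mathcal Z$ and $v_i'=0$.*

*Proof:* See Appendix A. ■

The last assertion describes the weakness of separate roles. The eavesdropper can cancel nearby jammers and still gain a factor of order $M$ on a learner that sends no noise.

The next two lemmas certify our constructions.

**Lemma 2.** *Let $\kappa=(1/3-\gamma)/2$. A scheme of the form (3) is $\gamma$-MSE-secure on a realized channel if, for every unit vector $c$,*

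$$\Big(\sum_n|a_nb_n|\Big)^2\le\kappa^2\sum_nv_nb_n^2. \tag{9}$$

**Lemma 3.** *There is an integer constant $q\ge1$ such that, for any fixed $t\in[0,\infty)^N$, each of the following holds with probability at least $1-\eta/2$, simultaneously for all unit vectors $c$:*

*(a) $\sum_nt_n|\langle\xi_n,c\rangle|\lesssim\|t\|_1+\sqrt M\|t\|_2$.*

*(b) $\sum_nt_n\langle\xi_n,c\rangle^2\gtrsim\|t\|_1$, provided that $\|t\|_\infty\le\|t\|_1/(qM)$.*

*Proof:* Both lemmas are proved in Appendix B. ■

Take $t_n=w_n/N$ for far devices and $t_n=0$ otherwise. By (5) and (6), both $\|t\|_1$ and $M\|t\|_\infty$ are $\lesssim S(\delta_M)$. Since $\|t\|_2^2\le\|t\|_1\|t\|_\infty$, part (a) gives

$$\frac1N\sum_{n\ \rm far}|b_n|\lesssim S(\delta_M)\quad\text{for all unit }c. \tag{10}$$

Each construction below uses (a) once and (b) once at a given $u$, so its failure probability is at most $\eta$.

### B. Power and privacy analysis

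Our lower bounds use neither the power constraint nor DP. All our constructions have the form (3) with $0\le a_n\le2/N$. The choice $\lambda^2=K^2\max_n(a_n^2+v_n)/P$ meets the power constraint and gives

$$v_0\lesssim N^{-2}+\sum_nv_n. \tag{11}$$

Every error order stated below is $\gtrsim N^{-2}$, so $v_0$ does not affect it.

If $d$ entries are sent in this way, one device has $\ell_2$-sensitivity at most $4\sqrt d/N$. Increasing $\lambda$ with $a,v$ fixed preserves (9) and the power constraint. By the Gaussian mechanism [13], $(\epsilon,\zeta)$-DP at the BS with $\epsilon<1$ therefore costs at most an additional $32d\ln(1.25/\zeta)/(N\epsilon)^2$ in per-entry error.

## IV. Optimal Error with a Linear Receiver

**Theorem 1.** *For every $\alpha>0$, every nonempty compact $\mathcal A\subseteq Q$ and every $1\le M\le N$,*

$$\mathcal E_{\rm opt}\asymp\operatorname{Cap}_{\delta_M}(\mathcal A)\,S(\delta_M)^2. \tag{12}$$

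*When $M\le N/q$, this order is attained by (3) with $a_n=1/N$ for all $n$. If $\mathcal A$ is a point, then $\mathcal E_{\rm fix}\asymp\mathcal E_{\rm opt}\asymp\delta_M^\alpha S(\delta_M)^2$. In that case, for $M\le N/(2q)$, it suffices to let the $qM$ nearest devices jam.*

*Proof:* See Appendix C. ■

**Corollary 1.** *Fix $\mathcal A$ and let $N\to\infty$ with $M=o(N)$. Then $\mathcal E_{\rm opt}\to0$ if and only if $\operatorname{Cap}_0(\mathcal A)=0$. If $\mathcal A$ contains a square of side $1/K$, then*

$$\mathcal E_{\rm opt}\asymp\begin{cases}1,&\alpha<2,\\ 1/\ln(2N/M),&\alpha=2,\\ (M/N)^{\alpha/2-1},&2<\alpha<4,\\ (M/N)\ln^2(2N/M),&\alpha=4,\\ M/N,&\alpha>4.\end{cases} \tag{13}$$

*Proof:* Suppose a probability measure on a set has $k_\delta$-potential $\lesssim U$ everywhere and $\gtrsim U$ on the set. Rescaling it shows that the capacity is $\gtrsim1/U$, and Fubini's theorem gives the reverse bound. For the uniform measure on a square, $U\asymp1$, $1+\ln(1/\delta)$ or $\delta^{2-\alpha}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Monotonicity of capacity in the set now gives (13).

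For $\alpha>2$, the case $\mathcal A=Q$ shows that both conditions of the first assertion always hold. For $\alpha\le2$ we have $S=1$, so it suffices to show that $\operatorname{Cap}_\delta\downarrow\operatorname{Cap}_0$. A weak limit of nearly optimal measures, as $\delta\to0$, is feasible for every fixed positive truncation. By monotone convergence, it is feasible for $k_0$. ■

## V. Optimal Error of Learner–Jammer Scheduling

In this section, $\alpha>2$ and $S=S(\delta_1)$.

### A. One antenna and an arbitrary location set

A fixed schedule loses one gradient for each jammer. We therefore need to describe the sets that a given number of jammers can protect. The following estimate is of the type of Cartan's lemma [12].

**Lemma 4.** *Let $\alpha>2$ and $\delta>0$. Let $\mu$ be a positive measure supported on $J$ points, with total mass $\|\mu\|$. The set $\{u:\int k_\delta(x-u)\,d\mu(x)\ge1\}$ can be covered by at most $9J$ discs with radii $\ell_j\ge\delta$ and $\sum_j\ell_j^\alpha\lesssim\|\mu\|$.*

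**Theorem 2.** *For $M=1$, $\alpha>2$ and every nonempty compact $\mathcal A\subseteq Q$,*

$$\mathcal E_{\rm fix}\asymp\inf\Big\{\frac{J^2}{N^2}+S^2\sum_{j=1}^J\ell_j^\alpha\Big\}, \tag{14}$$

*where the infimum is over all $J$ and all covers of $\mathcal A$ by $J$ discs with radii $\ell_j\ge\delta_1$.*

*Proof:* The lemma and the theorem are proved in Appendix D. ■

Call $\mathcal A$ *$\beta$-regular* if it carries a probability measure that gives mass comparable to $\ell^\beta$ to each disc of radius $\ell\le1$ centered in $\mathcal A$. A straight fence has $\beta=1$, and a square has $\beta=2$.

**Corollary 2.** *Let $M=1$ and $\alpha>2$, and let $\mathcal A$ be $\beta$-regular with $0<\beta\le2$. With constants that also depend on $\mathcal A$,*

$$\mathcal E_{\rm opt}\asymp S^2N^{-(\alpha-\beta)/2},\qquad \mathcal E_{\rm fix}\asymp\mathcal E_{\rm opt}+N^{-2}(NS)^{4\beta/(\alpha+\beta)}.$$

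*In particular, $\mathcal E_{\rm fix}\asymp\mathcal E_{\rm opt}$ if and only if $\alpha+\beta\le4$.*

*Proof:* The argument in Corollary 1 gives $\operatorname{Cap}_\delta(\mathcal A)\asymp\delta^{\alpha-\beta}$. Every cover has $\sum_j\ell_j^\beta\gtrsim1$. Hölder's inequality and $\ell_j\ge\delta_1$ then give

$$\sum_j\ell_j^\alpha\gtrsim\max\{J^{1-\alpha/\beta},\ \delta_1^{\alpha-\beta}\}.$$

Conversely, $O(J)$ discs of radius $J^{-1/\beta}$ cover $\mathcal A$. Thus (14) is minimized in order at $J=\min\{(NS)^{2\beta/(\alpha+\beta)},N^{\beta/2}\}$. ■

Table I lists the resulting exponents. At $\alpha=4$, the last two columns agree and hold up to logarithmic factors.

**TABLE I: The exponent $s$ in the error $N^{-s}$, for $M=1$ and a $\beta$-regular set.**

| | $2<\alpha\le4-\beta$ | $4-\beta<\alpha<4$ | $\alpha>4$ |
|---|---|---|---|
| General schemes | $\frac{\alpha-\beta}2$ | $\frac{\alpha-\beta}2$ | $2-\frac\beta2$ |
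| Fixed schedules | $\frac{\alpha-\beta}2$ | $\frac{2(\alpha-\beta)}{\alpha+\beta}$ | $2-\frac{\alpha\beta}{\alpha+\beta}$ |

### B. Several antennas and a two-dimensional location set

Define

$$V=S^2+MN^{\alpha/2-2},\qquad W=\delta_M^{\alpha-2}V=\Big(\frac MN\Big)^{\alpha/2-1}S^2+\frac{M^{\alpha/2}}N. \tag{15}$$

**Theorem 3.** *Let $\alpha>2$ and $1\le M\le N$, and let $\mathcal A$ contain a square of side $1/K$. Then*

$$\mathcal E_{\rm rnd}\asymp\min\{1,W\},\qquad \mathcal E_{\rm fix}\asymp\min\{1,W\}^{4/(\alpha+2)}. \tag{16}$$

*Proof:* See Appendix E. ■

**Remark 1.** For such a set, (13) and (16) give $\mathcal E_{\rm fix}\gtrsim N^{-2/3}$ for every $\alpha>0$. With one antenna, stronger path loss helps up to $\alpha=4$, because it favors nearby jammers over the mass of distant learners. Beyond $\alpha=4$, the nearest learners dominate the leakage, and stronger path loss hurts. Random roles remove the gap to the optimum, since $W\asymp\mathcal E_{\rm opt}$ when $M=1$.

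**Remark 2.** Both errors in (16) vanish if and only if $M=o(N^{2/\alpha})$, whereas $\mathcal E_{\rm opt}$ vanishes whenever $M=o(N)$. For example, at $\alpha=4$ and $M=\sqrt N$, every secure schedule has constant error. Superposed noise achieves $O(N^{-1/2}\ln^2N)$.

**Remark 3.** The schedules of [1] may depend on the gradient norms, but this does not avoid the bounds. For even $d$, give device $n$ a gradient with $d/2$ entries equal to $g_n$ and $d/2$ entries equal to $\sqrt{1-g_n^2}$. All norms equal $G=\sqrt{d/2}$, so the schedule is fixed. If it is secure for the first entry, its worst-case vector error is $\gtrsim G^2\mathcal E_{\rm fix}$. That error is at most $2\Lambda$ by [1, Eq. (47)]. Hence the error term in both convergence theorems of [1] satisfies $\Lambda\gtrsim G^2\mathcal E_{\rm fix}$ in the worst case.

## VI. Extension to Multi-Round Training

Changing the schedule between rounds can average out the scheduling bias. The quantity $W$ still limits every training algorithm.

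Consider the losses $L_n(m)=\frac12(m-m_n^*)^2$ with $m,m_n^*\in[-\frac12,\frac12]$, and put $L=\frac1N\sum_nL_n$. In each of $T$ rounds, the BS chooses a model and a secure fixed schedule, using its own randomness and all earlier observations. It then outputs an arbitrary estimate $\hat m$. Security is imposed separately in each round.

**Corollary 3.** *Under the assumptions of Theorem 3, with $M\le N/(2q)$, the minimax value of $\mathbb E[L(\hat m)-\min L]$ is of order $\min\{1,W/T\}$. With superposed noise, $O(\mathcal E_{\rm opt}/T)$ is achievable.*

*Proof:* See Appendix F. ■

## VII. Conclusion

We have determined how far jammer placement can reduce the error of MSE-secure aggregation in an evenly spread planar network with a linear receiver. Nearest-device jamming is order-optimal at a known location. For $\alpha>2$ and a location set containing a square, fixed roles lose a polynomial factor against one antenna. Against $N^{2/\alpha}$ antennas, even publicly randomized roles have constant error. The results do not give leading constants, and the constructions do not cover cooperating eavesdroppers at different positions or leakage accumulated across entries and rounds.

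## Appendix A: Proof of Lemma 1

*Step 1: a fixed channel.* Fix a $\gamma$-MSE-secure realization and a unit vector $c$. We show that

$$H^2\lesssim\sum_nv_n'b_n^2+v_0,\qquad\text{where } H=\sum_n|a_nb_n|. \tag{17}$$

Assume $H>0$. Replacing $c$ by $-c$ if necessary, assume also that $B=\sum_na_nb_n\ge0$. Let $s_n=\operatorname{sign}(a_nb_n)$, let $\bar s$ be their average, and put $t=\gamma/8$. For $\vartheta$ uniform on $[-1,1]$, set

$$g_n=\begin{cases}\vartheta\big(1+\tfrac t2(s_n-\bar s)\big),&|\vartheta|\le1-t,\\ \vartheta,&\text{otherwise.}\end{cases}$$

Then $|g_n|\le1$ and $\bar g=\vartheta$. In the first case, $\sum_na_nb_ng_n=H'\vartheta$, where $H'=B+\frac t2(H-\bar sB)\ge tH/2$.

The eavesdropper forms $\lambda\langle c,z\rangle$, subtracts its mean at $g=0$, divides by $H'$, and clips to $[-1,1]$. Her MSE is at most

$$4t+\frac{4}{t^2H^2}\Big[\sum_nv_nb_n^2+\Big(\sum_ne_n|b_n|\Big)^2+\lambda^2\sigma_E^2\Big].$$

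This is at least $\gamma=8t$. The Cauchy–Schwarz bound $(\sum_ne_n|b_n|)^2\le(\sum_je_j)\sum_ne_nb_n^2$ now gives (17).

*Step 2: choosing the beam.* Suppose that $Y_j\ge0$ and $\Pr[Y_j\le s]\le Ks$ for all $s>0$. A convex combination of the $Y_j$ can be at most $s$ only if the terms with $Y_j\le2s$ carry at least half the weight. By Markov's inequality,

$$\Pr\Big[\sum_j\pi_jY_j\le s\Big]\le4Ks\quad\text{for every probability vector }\pi. \tag{18}$$

Condition on $(\xi_n)_{n\in\mathcal Z}$, and let $\Pi$ project onto the orthogonal complement of their span. Its rank is $r\ge M/2$. Choose a unit vector $c$ in its range, so that $b_n=0$ on $\mathcal Z$. Put $\omega=(1-\eta)/3$. By (18) and Markov's inequality, each of

$$H\ge\frac{\omega}{4K}\sum_{n\notin\mathcal Z}|a_n|w_n,\qquad \sum_nv_n'b_n^2\le\frac1\omega\sum_{n\notin\mathcal Z}v_n'w_n^2 \tag{19}$$

fails with probability at most $\omega$. Since $\eta+2\omega<1$, both hold on some secure realization. Then (17) gives (8).

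For the last assertion, take $c=\Pi\xi_i/\|\Pi\xi_i\|$, so that $H\ge|a_i|w_i\|\Pi\xi_i\|$. For an orthonormal basis $f_1,\dots,f_r$ of the range of $\Pi$,

$$\|\Pi\xi_i\|\ge r^{-1/2}\sum_j|\langle\xi_i,f_j\rangle|.$$

By (18), this is at least $\sqrt r\,\omega/(4K)$ with probability at least $1-\omega$. Since $v_i'=0$, the vector $c$ is independent of each $\xi_n$ with $n\notin\mathcal Z$ and $v_n'>0$. The second bound in (19) therefore holds as before, and (17) completes the proof.

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* Given $g$, the observation $\lambda z$ is Gaussian, with mean $\mu_g$ and a covariance $\Gamma$ that does not depend on $g$. By (9), $\langle c,\mu_g\rangle^2\le\kappa^2c^{\mathsf T}\Gamma c$ for all $c$. Hence $\mu_g$ lies in the range of $\Gamma$ and has Mahalanobis norm at most $\kappa$. The observation is thus within total variation distance $\kappa/2$ of $\mathcal N(0,\Gamma)$.

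We conclude as in [2, Lemma 1]. An observation independent of $g$ leaves MSE at least $1/3$, and a clipped estimator has loss at most $4$. The MSE is therefore at least $1/3-2\kappa=\gamma$.

*Lemma 3.* The argument follows the small-ball method [14]. Let $\varepsilon_n$ be independent random signs. Symmetrization and the contraction inequality [15, Lemma 6.3 and Theorem 4.12] each cost a factor $2$, and give

$$\mathbb E\sup_{\|c\|=1}\Big|\sum_nt_n\big(|\langle\xi_n,c\rangle|-\mathbb E|\langle\xi_n,c\rangle|\big)\Big|\le4\,\mathbb E\Big\|\sum_n\varepsilon_nt_n\xi_n\Big\|\le4\sqrt M\|t\|_2 .$$

With probability at least $1-\eta/2$, the supremum is at most $(8/\eta)\sqrt M\|t\|_2$. Assumption 1 gives $1/(4K)\le\mathbb E|\langle\xi_n,c\rangle|\le1$, and (a) follows.

For (b), take $q\ge(64K/\eta)^2$. The hypothesis gives $\sqrt M\|t\|_2\le\|t\|_1/\sqrt q$, so $\sum_nt_n|\langle\xi_n,c\rangle|\ge\|t\|_1/(8K)$. The Cauchy–Schwarz inequality yields $\sum_nt_n\langle\xi_n,c\rangle^2\ge\|t\|_1/(8K)^2$.

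## Appendix C: Proof of Theorem 1

Write $\delta=\delta_M$ and $S=S(\delta)$. Here and in the later appendices, $C_*$ is a sufficiently large constant.

*Lower bound.* Take a secure scheme with finite error $\mathcal E$, and let $\phi_n(s)=\mathbb E[X_n\mid g_n=s]-s/N$. Apply Lemma 1 with

$$a_n=1/N,\qquad e_n=\sup\phi_n-\inf\phi_n,\qquad v_n=\sup_s\operatorname{Var}(X_n\mid g_n=s).$$

For every input, $|\sum_n\phi_n(g_n)|\le\sqrt{\mathcal E}$ and the variance of $\hat g$ is at most $\mathcal E$. The inputs can be chosen separately at each device. Hence $\sum_ne_n\le2\sqrt{\mathcal E}$ and $\sum_nv_n+v_0\le\mathcal E$, so $\sum_nv_n'\le5\mathcal E$.

Take $\mathcal Z$ to be the near devices. By (6) and (8),

$$S^2\lesssim\sum_nv_n'k_\delta(p_n-u)+\mathcal E\qquad\text{for all }u\in\mathcal A .$$

Integrate against any measure $\nu$ that is feasible in Definition 2. Since $k_\delta\ge2^{-\alpha/2}$ between points of $Q$, we have $\nu(\mathcal A)\lesssim1$. It follows that $S^2\nu(\mathcal A)\lesssim\mathcal E$.

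*Upper bound.* A point has capacity $\delta^\alpha$, so by (5) the right side of (12) is at least $\delta^4$. Silence therefore suffices if $M>N/q$.

Otherwise, group the cells into rectangular blocks $B_j$ whose sides have between $m$ and $2m$ cells, where $m=\lceil\sqrt{qM}\rceil$. Each block has $|B_j|\ge qM$ devices and diameter $\asymp\delta$. Let $\mathcal I$ index the blocks that meet $\mathcal A$. Choose points $o_j\in B_j$, with $o_j\in\mathcal A$ for $j\in\mathcal I$. Let $(\mu_j)$ solve the linear program

$$\min_{\mu\ge0}\sum_j\mu_j\quad\text{s.t.}\quad\sum_j\mu_jk_\delta(o_j-o_i)\ge1\quad(i\in\mathcal I).$$

By duality, its value is the mass of a measure on $\{o_i:i\in\mathcal I\}$ whose potential is at most $1$ at every $o_j$. Moving a point by $O(\delta)$ changes $k_\delta$ by a bounded factor, so this potential is $\lesssim1$ on $Q$. The same bound holds outside $Q$, because projection onto $Q$ decreases distances to points of $Q$. Thus $\sum_j\mu_j\lesssim\operatorname{Cap}_\delta(\mathcal A)$.

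By (5), the counting measure on $\{o_i:i\in\mathcal I\}$ has potential at most

$$\delta^{-\alpha/2}\sum_jk_\delta(x-o_j)^{1/2}\lesssim\delta^{-\alpha/2-2}\int_Qk_\delta(x-p)^{1/2}\,dp\lesssim\delta^{-\alpha/2-2}S\le\delta^{-4}S^2 .$$

Consequently,

$$\delta^4|\mathcal I|\lesssim S^2\operatorname{Cap}_\delta(\mathcal A). \tag{20}$$

Let $\mathcal D$ be the set of devices that are near for some $u\in\mathcal A$. They lie within $O(\delta)$ of $\mathcal A$, so $|\mathcal D|\lesssim M|\mathcal I|$. For $n\in B_j$, set

$$a_n=\frac1N,\qquad v_n=C_*\Big(\frac{S^2\mu_j}{|B_j|}+\frac M{N^2}\mathbf 1\{n\in\mathcal D\}\Big).$$

Fix $u\in\mathcal A\cap B_i$. The weights $t_n=\mu_jk_\delta(o_j-o_i)/|B_j|$ sum to at least $1$ and are constant on blocks, so Lemma 3(b) applies. Since $w_n^2\gtrsim k_\delta(o_j-o_i)$,

$$\sum_nv_nb_n^2\gtrsim C_*\Big(S^2+\frac M{N^2}\sum_{n\ \rm near}b_n^2\Big).$$

By (10) and the Cauchy–Schwarz inequality, the expression in parentheses is $\gtrsim(\frac1N\sum_n|b_n|)^2$. Thus (9) holds for large $C_*$. Finally, $\sum_nv_n\lesssim S^2\sum_j\mu_j+\delta^4|\mathcal I|$. Together with (4), (11) and (20), this proves (12).

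*Known location.* Silence suffices if $M>N/(2q)$. Otherwise, let the $qM$ nearest devices jam with $v_n=C_*S^2\delta^\alpha/M$, and give the others $a_n=1/(N-qM)$. All learners are far, and all jammers have $w_n^2\gtrsim\delta^{-\alpha}$. So (10) and Lemma 3(b) give (9). The error is $\lesssim\delta^4+S^2\delta^\alpha\lesssim S^2\delta^\alpha$.

## Appendix D: Proofs of Lemma 4 and Theorem 2

*Lemma 4.* The concentric triples of the standard dyadic squares can be divided into nine dyadic lattices [16, Theorem 3.1]. Hence any two points $x,u$ lie in a square $R$ of one of these lattices whose side satisfies

$$\max\{|x-u|,\delta\}\le\ell(R)\le6\max\{|x-u|,\delta\}.$$

Put $\Theta(R)=\mu(R)/\ell(R)^\alpha$. If the potential at $u$ is at least $1$, then in one of the lattices

$$\sum_{R\ni u,\ \ell(R)\ge\delta}\Theta(R)\ge c_0:=6^{-\alpha}/9 .$$

Fix a lattice. Call $R$ *stopped* if it is maximal among the squares of side at least $\delta$ with $\sum_{R'\supseteq R}\Theta(R')\ge c_0$. This sum tends to zero for large squares, so the stopped squares cover all the points $u$ assigned to this lattice. They are disjoint. Each contains an atom of $\mu$, since otherwise its parent would also qualify. Thus there are at most $J$ of them.

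Put $s=(\alpha-2)/2$ and $c_1=c_0(1-2^{-s})$. Each stopped square has a *type* $i\ge0$ for which its $i$-th ancestor has $\Theta\ge c_12^{-si}$. For fixed $i$, the maximal squares $F$ with $\Theta(F)\ge c_12^{-si}$ are disjoint, so

$$\sum_F\ell(F)^\alpha\le2^{si}\|\mu\|/c_1 .$$

A stopped square $R$ of type $i$ lies in such an $F$, with $\ell(R)\le2^{-i}\ell(F)$. Comparing areas, the stopped squares of type $i$ inside $F$ satisfy

$$\sum_R\ell(R)^\alpha\le\big(2^{-i}\ell(F)\big)^{\alpha-2}\ell(F)^2=2^{-2si}\ell(F)^\alpha .$$

Summing over $F$ and $i$ gives $\sum_R\ell(R)^\alpha\le c_1^{-1}\|\mu\|\sum_i2^{-si}\lesssim\|\mu\|$. To finish, cover each stopped square of each lattice by a disc of radius $\ell(R)$.

*Theorem 2, lower bound.* Covering every cell by a disc of radius $\delta_1$ shows that the right side of (14) is $\lesssim1$. We may therefore assume that the error $\mathcal E$ is below a small constant.

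Let $\mathcal D=\{n:|a_n|<1/(2N)\}$. This set contains every jammer, and (4) gives $|\mathcal D|\le2N\sqrt{\mathcal E}$. For $u\in\mathcal A$,

$$S\lesssim\frac1N\sum_nw_n\le2\sum_n|a_n|w_n+\frac1N\sum_{n\in\mathcal D}w_n .$$

Apply Lemma 1, with $e_n=0$ and $\mathcal Z=\varnothing$, to the first term, and the Cauchy–Schwarz inequality to the second. This gives

$$S^2\lesssim\sum_{n\in\mathcal D}\Big(v_n+\frac{|\mathcal D|}{N^2}\Big)k_{\delta_1}(p_n-u)+v_0 .$$

Since $S\ge1$ and $v_0\le\mathcal E$ is small, the last term can be absorbed. The coefficients in the sum define a measure with $|\mathcal D|$ atoms and mass at most $5\mathcal E$. After rescaling, Lemma 4 gives a cover with $J\le18N\sqrt{\mathcal E}$ and $S^2\sum_j\ell_j^\alpha\lesssim\mathcal E$.

*Theorem 2, upper bound.* Take a cover in which every disc meets $\mathcal A$. If $qJ>N/2$, silence suffices. Otherwise, choose a point of $\mathcal A$ in disc $j$, and add $C_*S^2\ell_j^\alpha$ to the variance of each of the $q$ devices nearest to it. The remaining devices learn, with equal weights summing to $1$.

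If $u$ lies in disc $j$, those $q$ jammers have $w_n^2\gtrsim\ell_j^{-\alpha}$. All devices are far when $M=1$, so (10) and Lemma 3(b) give (9). By (4) and (11), the error is $\lesssim J^2/N^2+S^2\sum_j\ell_j^\alpha$.

## Appendix E: Proof of Theorem 3

Let $\mathcal I$ be the set of devices in a square subgrid contained in $\mathcal A$, with $|\mathcal I|\asymp N$. We have $w_n(p_i)\asymp w_i(p_n)$ and $w_i(p_i)^2\asymp N^{\alpha/2}$. By (6), $\frac1N\sum_{i\in\mathcal I}w_n(p_i)\lesssim S$ for every $n$. The same rank count within the subgrid gives the reverse bound for $n\in\mathcal I$.

*Lower bound for random schedules.* Consider any secure fixed schedule. For $i\in\mathcal I$, apply both parts of Lemma 1 at $u=p_i$, with $\mathcal Z$ the set of near jammers:

$$\Big(\sum_n|a_n|w_n(p_i)\Big)^2+MN^{\alpha/2}a_i^2\lesssim\sum_{n\ {\rm far\ from}\ p_i}v_nw_n(p_i)^2+v_0 .$$

Average over $i\in\mathcal I$, and put $A=\sum_{n\in\mathcal I}|a_n|$. By Jensen's inequality, the left side averages to $\gtrsim VA^2$. By (7) with $\ell\asymp\delta_M$, the right side averages to $\lesssim\delta_M^{2-\alpha}(\sum_nv_n+v_0)$. Hence

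$$W\Big(\sum_{n\in\mathcal I}|a_n|\Big)^2\lesssim\sum_nv_n+v_0. \tag{21}$$

Now let a secure random schedule have error $\mathcal E$. The input $g_n=\mathbf 1\{n\in\mathcal I\}$ gives

$$\mathbb E\Big(\sum_{n\in\mathcal I}a_n-\frac{|\mathcal I|}N\Big)^2+\mathbb E\Big[\sum_nv_n+v_0\Big]\le\mathcal E .$$

So either $\mathcal E\gtrsim1$ or $\mathbb E A^2\gtrsim1$. In the second case, taking expectations in (21) gives $\mathcal E\gtrsim W$.

*Lower bound for fixed schedules.* Let the error be $f^2$, where we may assume that $f$ is below a small constant. By (4), $\sum_n|a_n-1/N|\le f$, so there are at most $fN$ jammers. Put $\ell^2=c_2M/(fN)$ for a small constant $c_2$. Call $i\in\mathcal I$ *bad* in any of the following cases.

1. More than $M/2$ jammers lie within distance $\ell$ of $p_i$.
2. $|a_i|<1/(2N)$.
3. $\sum_n|a_n-1/N|\,w_n(p_i)>\frac1{2N}\sum_nw_n(p_i)$.

Each jammer is within distance $\ell$ of $\lesssim N\ell^2+1$ devices. Case 1 therefore holds for $\lesssim fN(N\ell^2+1)/M\le(c_2+f)N$ indices. Case 2 holds for at most $2fN$ indices. In case 3, the left sides sum over $i$ to $\lesssim fNS$, and each right side is $\gtrsim S$. So this case holds for $\lesssim fN$ indices. For small $c_2$ and $f$, at least half of $\mathcal I$ is not bad.

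At each remaining index, apply Lemma 1 with $\mathcal Z$ the set of jammers within distance $\ell$:

$$V\lesssim\sum_{n:\ |p_n-p_i|>\ell}v_nw_n(p_i)^2+v_0 .$$

Averaging and using (7) gives $V\lesssim f^2(\ell^{2-\alpha}+1)$. Since $V\ge1$ and $f$ is small, the last term can be absorbed. Thus $V\lesssim f^{1+\alpha/2}\delta_M^{2-\alpha}$, which is equivalent to $f^2\gtrsim W^{4/(\alpha+2)}$.

*Construction.* Take $f$ with $qM/N\le f\le1/2$. Form blocks as in Appendix C, with $m=\lceil\sqrt{qM/f}\,\rceil$. Their diameters are comparable to $\ell:=\delta_M/\sqrt f$. In each block, choose any $qM$ devices as jammers, with $v_n=C_*V\ell^\alpha/M$. They make up at most a fraction $f$ of the block, and

$$\sum_nv_n\lesssim V\ell^{\alpha-2}=Wf^{1-\alpha/2}. \tag{22}$$

Give the other devices any weights in $[0,2/N]$. By (7), $\sum_nw_n^2\lesssim N^{\alpha/2}$. Lemma 3(a) with $t_n=w_n/N$ therefore gives $(\sum_n|a_nb_n|)^2\lesssim V$. Lemma 3(b), applied to the jammers in the block containing $u$, gives $\sum_nv_nb_n^2\gtrsim C_*V$. Every such schedule is secure by Lemma 2.

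If $W\gtrsim1$, silence attains both orders in (16). Suppose then that $W$ is small, and note that $W\ge M/N$.

For a fixed schedule, take $f=W^{2/(\alpha+2)}$. This is admissible because $f\ge\sqrt W\ge qM/N$ for small $W$. With equal learner weights summing to $1$, the error is $\lesssim f^2+Wf^{1-\alpha/2}=2W^{4/(\alpha+2)}$.

For a random schedule, take $f=1/2$, which is admissible whenever $M\le N/(2q)$. Choose the jammers uniformly at random in each block $B$, independently across blocks. Give the learners of $B$ the weight $|B|/(N(|B|-qM))\le2/N$. The estimate is unbiased, and its sampling variance is at most

$$\sum_B\frac{(|B|/N)^2}{|B|-qM}\le\frac2N\le2W .$$

By (11) and (22), the total error is $\lesssim W$.

## Appendix F: Proof of Corollary 3

With $\mathcal I$ as in Appendix E, compare the two instances $m_n^*=\pm\Delta\,\mathbf 1\{n\in\mathcal I\}$. Their global minimizers differ by $2\Delta|\mathcal I|/N\asymp\Delta$. Given the past and the current schedule, the Kullback–Leibler divergence between the two laws of the next observation is

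$$\frac{2\Delta^2\big(\sum_{n\in\mathcal I}a_n\big)^2}{\sum_nv_n+v_0}\lesssim\frac{\Delta^2}W$$

by (21). Choose $\Delta^2$ to be a small constant times $\min\{1,W/T\}$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $1/2$. Since $L(m)-\min L$ is half the squared distance to the minimizer, the expected gap is $\gtrsim\Delta^2$ on one of the two instances.

For the upper bound, broadcast $m=0$ in every round and use independent copies of the random schedule of Appendix E. The negative of the average estimate is unbiased for the minimizer and has variance $\lesssim W/T$. If $W>T$, output $0$ instead. Using the scheme of Theorem 1 in the same way gives $O(\mathcal E_{\rm opt}/T)$.
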